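# League tables of revenue efficiency under interval prices: complexity and the number of winners

Claude

*Autonomous unpublished manuscript*

**Abstract**
When output prices are only known to lie in intervals, the revenue efficiency of each decision making unit can be bounded separately, but different bounds are attained at different prices. We ask which league tables one common price vector can produce under variable returns to scale. A table names the $k$ efficient units, called winners, and orders the other units strictly. Realizability of a table is decided by one linear program if $k=1$, is NP-complete for every fixed $k\ge2$, and is complete for the existential theory of the reals if $k$ is unrestricted. Both hardness results hold with one input and arbitrarily narrow intervals, the number of outputs being unrestricted. With two outputs and unrestricted numbers of inputs and winners, the problem is NP-complete. Up to homotopy, the price regions of tables with $k$ winners are exactly the open semialgebraic subsets of $\mathbb R^{k-1}$. For fixed $k\ge2$, a table that is realizable with score gaps $\varepsilon$ can be realized in time $\varepsilon^{-(k-1)}$ times a polynomial. This exponent is optimal under the Strong Exponential Time Hypothesis.

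**Keywords** Revenue efficiency · Interval prices · Dependent data · Ranking · Existential theory of the reals

**Mathematics Subject Classification** 90C31 · 90B50 · 90C60

## 1 Introduction

Consider $n$ decision making units with input vectors $x_j\in\mathbb R^m$ and output vectors $y_j\in\mathbb R^s$, which form the columns of matrices $X$ and $Y$. At output prices $p$, the revenue efficiency, or *score*, of unit $j$ is

$$RE_j(p)=\frac{p^Ty_j}{\max\{p^TY\lambda:\lambda\in\Lambda_j\}},\qquad \Lambda_j=\{\lambda\ge0: X\lambda\le x_j,\ e^T\lambda=1\}. \tag{1}$$

The vector $p$ ranges over an interval vector $\boldsymbol p=[\underline p,\overline p]$.

Mostafaee and Hladík (2020) compute the range of each score, respecting the occurrence of the same $p$ in the numerator and the denominator. There is a second dependency, since the same $p$ occurs in the scores of all units. Separate ranges lose it: in their study of 24 hospitals, the lower bounds are attained at several different price vectors. Such ranges do not tell us whether a given ranking of the hospitals is correct at any admissible prices. That is the question studied here.

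**State-of-the-art** Bounds on the economic efficiency of one unit under incomplete price information were developed by Kuosmanen and Post (2001, 2003) and Camanho and Dyson (2005). Mostafaee and Hladík (2020) obtain the upper bound of (1) from one linear program and the lower bound from $2^s$ programs.

Rankings by linear scores correspond to cells of a hyperplane arrangement (Cover 1967). For ratios of weighted outputs to weighted inputs, Salo and Punkka (2011) compute pairwise dominance and the best and worst rank of a unit. In (1), by contrast, each unit is compared with the optimal value of its own linear program. We know of no earlier result on the complexity or the geometry of the resulting rankings. Our topological theorem is in the spirit of the universality theorem of Mnëv (1988). Our NP-hardness proofs are related to the work of Matsui (1996) on linear multiplicative programming.

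**Notation** We write $e$ for the all-ones vector, $e_i$ for a unit vector, and $L$ for the binary size of an instance. Data are rational in all statements about complexity. The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems that reduce in polynomial time to solvability of polynomial systems over the reals; see Schaefer et al. (2024). The Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi 2001) implies that, for no $\omega>0$, satisfiability of CNF formulae in $\nu$ variables can be decided in time $2^{(1-\omega)\nu}$ times a polynomial.

**The problem formulation** We make two standing assumptions.

(A1) Inputs and outputs are nonnegative, and no $y_j$ is zero.

(A2) $\underline p>0$.

They give $0<RE_j(p)\le1$. A *league table* consists of a set $E$ of $k\ge1$ units, the *winners*, and an ordering $j_1,\dots,j_{n-k}$ of the other units. Its *price region* is

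$$W=\{p\in\boldsymbol p:\ RE_i(p)=1\ (i\in E),\quad 1>RE_{j_1}(p)>\dots>RE_{j_{n-k}}(p)\}. \tag{2}$$

Thus we admit ties at the top, where the model usually forces them, and nowhere else. The table is *realizable* if $W\neq\emptyset$. A vector $p\in W$ realizes it *with margin* $\varepsilon$ if every strict inequality in (2) holds with slack at least $\varepsilon$.

Given $X$, $Y$, $\boldsymbol p$ and a table, we want to decide realizability. We determine the complexity for every choice of fixed parameters among $k\ge2$, $s\ge2$ and $m\ge1$.

| Fixed parameters | Complexity | Theorems |
|---|---|---|
| $s$ and at least one of $k,m$ | polynomial | 1 |
| $k$ alone, or $k$ and $m$ | NP-complete | 1, 3 |
| $s$ alone | NP-complete | 1, 4 |
| $m$ alone, or none | $\exists\mathbb R$-complete | 1, 5 |

**Content** Section 2 gives the algorithms. Section 3 shows how to plant a system of inequalities in a league table. Section 4 proves the lower bounds for few winners or few outputs. Section 5 treats unrestricted tables and characterizes price regions up to homotopy.

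## 2 Algorithms

Put $r_j=r_j(p)=p^Ty_j$ and $r_E=(r_i)_{i\in E}$. Let $\Lambda_j^E\subseteq\mathbb R^E$ consist of the members of $\Lambda_j$ supported on $E$, and define

$$C_j(v)=\max\{\lambda^Tv:\lambda\in\Lambda^E_j\},\qquad v\in\mathbb R^E,$$

with $\max\emptyset=-\infty$. The first observation is a form of the familiar fact that reference units are efficient.

**Proposition 1** *The set of efficient units at $p$ equals $E$ if and only if $r_i\ge C_i(r_E)$ for $i\in E$ and $r_j<C_j(r_E)$ for $j\notin E$. In that case $RE_j(p)=r_j/C_j(r_E)$ for all $j$.*

*Proof* If $\lambda\in\Lambda_j$ and $\mu^i\in\Lambda_i$ for all $i$, then $\sum_i\lambda_i\mu^i\in\Lambda_j$. Hence an optimal $\lambda$ in (1) gives no weight to an inefficient unit, which could be replaced by a better mixture. This proves necessity.

Conversely, the conditions give $r_i=C_i(r_E)$ on $E$, and so $r_j\le C_j(r_E)$ for all $j$. Let $\mu^i$ attain $C_i(r_E)$. The same substitution turns any $\lambda\in\Lambda_j$ into a member of $\Lambda_j^E$ with no smaller revenue. So the denominator in (1) is $C_j(r_E)$. □

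If some $\Lambda_j^E$ is empty, then $W=\emptyset$. This is checked by linear programming, and we exclude it from now on. Define the polytope

$$P=\{p\in\boldsymbol p: r_i\ge C_i(r_E)\ \ (i\in E)\}.$$

By duality, its $i$th condition says that some $v^i\ge0$ satisfies $r_l-r_i\le (v^i)^T(x_l-x_i)$ for all $l\in E$. So $P$ has a linear description of polynomial size. By Proposition 1, $W$ consists of those $p\in P$ for which

$$r_{j_1}<C_{j_1}(r_E),\qquad r_{j_l}\,C_{j_{l+1}}(r_E)>r_{j_{l+1}}\,C_{j_l}(r_E)\quad(1\le l<n-k). \tag{3}$$

These conditions become linear once the proportions between the winners' revenues are fixed.

We use two results of Basu et al. (1996). First, a Boolean combination of polynomial inequalities of fixed degree in a fixed number of variables can be tested for solvability in polynomial time. Second, consider any number of strict polynomial inequalities in $a$ variables, with degree at most $\Delta\ge2$ and integer coefficients of at most $b$ bits. If they have a common solution, then they have a rational one with $b\Delta^{O(a)}$ bits.

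**Theorem 1** *The following statements hold.*

*(i) If $k=1$, then $W$ is convex and realizability is decided by one linear program.*

*(ii) Realizability is decidable in polynomial time if $s$ and one of $k,m$ are fixed.*

*(iii) A nonempty $W$ contains a rational point with $L^{O(\min(k,s))}$ bits. Hence realizability is in NP if $k$ or $s$ is fixed.*

*(iv) Realizability is in $\exists\mathbb R$.*

*Proof* (i) Let $E=\{i\}$. Nonemptiness of $\Lambda_j^E$ means $x_i\le x_j$, and then $C_j(r_E)=r_i$. So $P=\boldsymbol p$, and (3) reads $r_i>r_{j_1}>\dots>r_{j_{n-1}}$. It suffices to maximize the least slack.

(ii) Each $\Lambda_j^E$ has at most $\binom{k+m}{m+1}$ bases, so its vertices can be listed in polynomial time. Since $C_j$ is a maximum over these vertices, $W$ is described by a Boolean combination of polynomially many inequalities of degree at most two in $s$ variables.

(iii) Take $p^*\in W$, and for each $j$ take a vertex $\mu^j$ of $\Lambda_j^E$ that is optimal at $p^*$. Let $P_0$ be the set of $p\in P$ at which all $\mu^j$ are optimal. This polytope is defined by inequalities of polynomial size each, so its vertices have polynomial size. By Carathéodory's theorem, $p^*=Vz^*$ with $z^*>0$ and $e^Tz^*=1$, where the columns of $V$ are at most $s+1$ vertices of $P_0$.

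Substitute $p=Vz$ and $C_j(r_E)=(\mu^j)^Tr_E$ in (3), and add the condition $z>0$. We obtain a solvable homogeneous system of strict inequalities. Each solution gives a point $Vz/e^Tz\in W$.

The linear map $z\mapsto r_E$ has rank $a\le\min(k,s)$. A linear change of coordinates of polynomial size replaces $z$ by $(\tau,w)$, where $r_E$ depends only on $\tau\in\mathbb R^a$. The system becomes $A(\tau)w+b(\tau)>0$, with entries of degree at most two. By Gordan's theorem and Cramer's rule, its solvability in $w$ depends only on the signs of the minors of

$$\begin{pmatrix}A(\tau)&b(\tau)\\0&1\end{pmatrix}.$$

The set of $\tau$ for which it is solvable is nonempty and open. So this set contains a point at which every minor that is not identically zero is nonzero, and it contains all points with the same signs. The minors have degree $O(L)$ and coefficients of polynomial size. The quoted bound provides a suitable rational $\tau$ with $L^{O(a)}$ bits, and linear programming then provides $w$.

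A given price vector is verified by solving the $n$ programs in (1).

(iv) Quantify existentially over $p$ and over an optimal primal–dual pair for each program in (1). All conditions are then polynomial. □

Very small score differences are of little practical significance, so it is natural to ask only for tables that hold with a margin. Put $\kappa=\max_i\overline p_i/\underline p_i$, and let $1/\varepsilon$ be a positive integer.

**Theorem 2** *By solving $n\cdot O(\varepsilon^{-1}\log 2\kappa)^{k-1}$ linear programs of size polynomial in $L$ and $\log(1/\varepsilon)$, one can either find a point of $W$ or conclude that the table is not realizable with margin $\varepsilon$.*

*Proof* Let unit 1 be a winner and put $\eta=\varepsilon/3$. For every other winner $i$, the ratio $r_i/r_1$ lies between $\underline p^Ty_i/\overline p^Ty_1$ and $\kappa^2$ times this number. Cover this range by $O(\varepsilon^{-1}\log2\kappa)$ intervals $[g_i,(1+\eta)g_i]$. Endpoints of small size are obtained by repeated doubling followed by uniform subdivision.

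Choose one interval for each $i$, and put $g_1=1$. This defines a cell $r_1g\le r_E\le(1+\eta)r_1g$ of $P$. Put

$$S_0=1,\quad S_l=\frac{r_{j_l}}{C_{j_l}(r_E)},\qquad T_0=r_1,\quad T_l=\frac{r_{j_l}}{C_{j_l}(g)}.$$

Each $T_l$ is linear in $p$. The functions $C_j$ are monotone and positively homogeneous, so on the cell

$$r_1S_l\le T_l\le(1+\eta)r_1S_l .$$

For each cell, test by linear programming whether one of its points satisfies $T_{l-1}>(1+\eta)T_l$ for all $l$. Such a point has $S_{l-1}>S_l$ for all $l$, so it lies in $W$.

Conversely, a point with margin $\varepsilon$ has $S_{l-1}\ge(1+\varepsilon)S_l>(1+\eta)^2S_l$. It therefore passes the test in its cell. □

*Example 1* Four units have inputs $1,2,1,2$ and outputs $(2,2)$, $(25,0)$, $(0,1)$, $(3,3)$. Let $p=(2,t)$ with $t\in[1,4]$. The first two units are always the winners, and

$$RE_3=\frac{t}{4+2t},\qquad RE_4=\frac{6+3t}{50}.$$

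Unit 3 is ahead of unit 4 exactly when $4/3<t<3$. This table is missed by both extreme price vectors, and the opposite table has a disconnected price region.

## 3 Planting inequalities in a table

Let $k\ge2$ and $d=k-1$. A *$d$-system* in variables $\xi=(\tau,z)\in\mathbb R^D$, where $\tau\in\mathbb R^d$, is a system

$$F_l(\xi):=\alpha_l(\xi)+\tau_{i(l)}\,\beta_l(\xi)>0,\qquad l=1,\dots,N, \tag{4}$$

with affine functions $\alpha_l,\beta_l$ and indices $i(l)\in\{1,\dots,d\}$. Let $G\ge1$ bound the sum of the absolute values of the coefficients of each $\alpha_l$ and each $\beta_l$, constant terms included.

For the rest of the paper, fix a rational $\delta\in(0,1/2]$, as small as desired. We call an instance *simple* if it has one input and all its price intervals equal $[1-\delta,1+\delta]$.

**Proposition 2** *For every $d$-system there are a simple instance with $d+1$ winners and a linear-fractional map $\xi:\boldsymbol p\to\mathbb R^D$ with the following properties.*

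*(i) The map $\xi$ has a continuous right inverse on $[-1,1]^D$.*

*(ii) A vector $p\in\boldsymbol p$ lies in $W$ if and only if $\xi(p)$ solves (4).*

*(iii) If $0<\mu\le1$ and $F_l(\xi(p))\ge\mu$ for all $l$, then $p$ has margin $\mu/\Phi$, where $\Phi$ is bounded by a polynomial in $N$, $D$ and $G$.*

*For rational coefficients, the construction takes polynomial time.*

*Proof* **Prices.** Put $s=D+1$, $K=D/\delta$ and $\sigma=e^Tp/s$, and define

$$\xi_i(p)=K\,(p_i-\sigma)/\sigma,\qquad i=1,\dots,D.$$

Then $|\xi_i|\le2K$ on $\boldsymbol p$. The formulae $p_i=1+\xi_i/K$ for $i\le D$ and $p_s=1-\sum_i\xi_i/K$ prove (i).

For an affine function $\varphi=\varphi_0+\sum_i\varphi_i\xi_i$, the product $\sigma\varphi(\xi(p))$ is a linear form $p^Ty$. Its coefficients are at least $\varphi_0/s-K\sum_{i\ge1}|\varphi_i|$. So $y>0$ whenever

$$\varphi_0>sK\sum_{i\ge1}|\varphi_i|. \tag{5}$$

We may therefore specify a unit by its input and a *normalized revenue* $\varphi$ that satisfies (5).

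**Winners.** Put $H=5sK$ and $\tau_0=0$. For $i=0,\dots,d$, winner $i$ has input $i+1$ and normalized revenue

$$\rho_i=c_i+\tau_i,\qquad c_i=H(i+1)(2k-i).$$

Since $c_i\ge20sK$, condition (5) holds and $c_i/2\le\rho_i\le2c_i$. The first differences of $(c_i)$ are at least $2H$, and the second differences equal $-2H$. As $|\tau_i|\le2K$, the sequence $(\rho_i)$ is increasing and concave at every $p\in\boldsymbol p$.

**Other units.** Put $\theta_l=1-l/(2N)$ and $\eta=1/(40NsKG)$. For inequality $l$, with $i=i(l)$, introduce two units:

- $a_l$, with input $1$ and normalized revenue $c_0(\theta_l+\eta\beta_l)$;
- $b_l$, with input $i+1$ and normalized revenue $\theta_l\rho_i+\eta(c_i\beta_l-\alpha_l)$.

For $b_l$, the left side of (5) is at least $c_i(1/2-2\eta G)\ge0.45c_i$. The right side is at most $sK(1+2\eta c_iG)\le0.1c_i$. The same estimates, with $c_0$, apply to $a_l$.

Divide the revenues of $a_l$ and $b_l$ by those of the winners with the same inputs. The quotients are

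$$\theta_l+\eta\beta_l\qquad\text{and}\qquad\theta_l+\eta\,\frac{c_i\beta_l-\alpha_l}{\rho_i}. \tag{6}$$

Since $|\alpha_l|,|\beta_l|\le2KG$, both lie within $8KG\eta\le1/(10N)$ of $\theta_l$. In particular, they are less than one.

Thus every unit lies on or below the increasing concave function that linearly interpolates the points $(i+1,\rho_i)$. By Jensen's inequality, the largest revenue available with input $i+1$ is $\sigma\rho_i$. So the $k$ designated winners are efficient, and (6) gives the scores of $a_l$ and $b_l$.

**The table.** Order the non-winners as $a_1,b_1,\dots,a_N,b_N$. The gap below the winners and the gaps between consecutive pairs always exceed $1/(4N)$. Within a pair,

$$RE_{a_l}(p)-RE_{b_l}(p)=\eta\,F_l(\xi(p))/\rho_i .$$

This proves (ii), and also (iii) with $\Phi=2c_d/\eta$. □

In these instances each unit keeps the same reference unit at all prices. Every score is a single linear-fractional function, so its range is easy to compute. The difficulty established below for simple instances comes entirely from the dependency between units.

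## 4 Few winners or few outputs

An *$\varepsilon$-test* is an algorithm that accepts every table realizable with margin $\varepsilon$ and rejects every unrealizable table. For fixed $k$, Theorem 2 provides one with running time $\varepsilon^{-(k-1)}(L+\log(1/\varepsilon))^{O(1)}$. We now show that the exponent is exact under SETH.

The proof stores a truth assignment in the digits of $\tau$, and it linearizes products as in Sherali and Adams (1990). Storing bits in one number also underlies the reduction of Matsui (1996). There they are recovered through one quadratic inequality, whose slack is at most of the order of the squared spacing of the stored numbers. To obtain the exponent $k-1$, we need a slack almost as large as the spacing itself.

**Theorem 3** *Fix $k\ge2$, and consider simple instances with $k$ winners.*

*(i) Realizability is NP-complete.*

*(ii) Under SETH, there is no $\varepsilon$-test with running time $\varepsilon^{-(k-1-\omega)}(L+\log(1/\varepsilon))^{O(1)}$ for any $\omega\in(0,1)$.*

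*Proof* Fix an integer $b\ge1$ and put $B=2^b$. Constants in $O(\cdot)$ may depend on $b$ and $d=k-1$.

Take a CNF formula with $\nu$ variables. After padding, split the variables into $d$ groups, each made of $q=\lceil\nu/(db)\rceil$ blocks of $b$ variables. Identify the assignments of a block with the digits $a\in\{0,\dots,B-1\}$. Put

$$c_h=(4B)^{-h},\qquad v_{ha}=4a\,c_h .$$

Note that $0\le v_{ha}\le c_{h-1}-c_h$.

**The system.** We describe the constraints for one group and suppress the group index. The variables are a number $\tau\in[0,1]$, numbers $u_{ha}$ for $1\le h\le q$, and numbers $w_{ga',ha}$ for $g<h$. They are subject to

$$u,w\ge0,\quad \sum_au_{ha}=1,\quad \sum_{a'}w_{ga',ha}=u_{ha},\quad \sum_aw_{ga',ha}=u_{ga'}, \tag{7}$$

$$\Big|(\tau-v_{ha})u_{ha}-\sum_{g<h}\sum_{a'}v_{ga'}\,w_{ga',ha}\Big|\le c_hu_{ha}. \tag{8}$$

For each clause, we also require that the variables $u_{ha}$, over all groups, whose block assignment satisfies the clause have sum at least one.

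Write all constraints as inequalities $F\ge0$, and replace each by $F+\mu>0$, where

$$\mu=\frac1{Cq^2(20B)^q}$$

and $C$ is a sufficiently large constant. The result is a $d$-system in which $N$, $D$, $G$ and the binary size are polynomial in the length of the formula.

**A satisfying assignment gives a solution.** Let $a_h$ be its digits in a group. Set $\tau=\sum_hv_{ha_h}$, let $u_{ha}$ be the indicator of $a=a_h$, and put $w_{ga',ha}=u_{ga'}u_{ha}$. The left side of (8) is zero for $a\ne a_h$, and it equals $\sum_{g>h}v_{ga_g}\le c_h$ for $a=a_h$. We obtain a point of $[0,1]^D$ at which every relaxed inequality has slack at least $\mu$.

**A solution gives a satisfying assignment.** First we make (7) exact. Correct each vector $u_{h\cdot}$ to a probability vector, and then each matrix $w_{g\cdot,h\cdot}$ to a nonnegative matrix with the corrected marginals. These are feasible linear systems with fixed constraint matrices. By the error bound of Hoffman (1952), each entry needs to change by only $O(\mu)$. Afterwards, (8) and the clause constraints are violated by at most $\mu'=O(q\mu)$.

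In each group, define digits recursively. Let $a_h$ be a digit for which $v_{ha_h}$ is nearest to

$$t_h=\tau-\sum_{g<h}v_{ga_g},$$

and put $\Delta_h=\sum_au_{ha}|v_{ha}-v_{ha_h}|$. From (7) and (8),

$$\big(|t_h-v_{ha}|-c_h\big)u_{ha}\le\mu'+\sum_{g<h}\sum_{a'}|v_{ga'}-v_{ga_g}|\,w_{ga',ha}. \tag{9}$$

For $a\ne a_h$ we have $|v_{ha}-v_{ha_h}|\ge4c_h$ and $|t_h-v_{ha}|\ge|v_{ha}-v_{ha_h}|/2$. So the bracket in (9) is at least $|v_{ha}-v_{ha_h}|/4$. Summing over $a\neq a_h$ and using the last equation in (7), we get

$$\Delta_h\le4\Big(B\mu'+\sum_{g<h}\Delta_g\Big).$$

By induction, $\Delta_h\le4\cdot5^{h-1}B\mu'$. Therefore

$$1-u_{ha_h}\le\frac{\Delta_h}{4c_h}\le B\mu'(20B)^q .$$

If the assignment given by the digits $a_h$ violated a clause, the sum for that clause would be at most $dqB\mu'(20B)^q=O(1/C)$. The sum is at least $1-\mu'$, which is a contradiction for large $C$.

**Conclusion.** Apply Proposition 2. An unsatisfiable formula gives an unrealizable table. A satisfiable formula gives a table realizable with a margin $\varepsilon$ such that, up to a polynomial factor, $1/\varepsilon$ is at most

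$$(20B)^q=O\big(2^{(1+5/b)\nu/d}\big).$$

Together with Theorem 1(iii), this proves (i). A test as in (ii) would decide satisfiability in time $2^{(1+5/b)(1-\omega/d)\nu}$ times a polynomial. For large $b$, this contradicts SETH. □

We turn to few outputs. For $s=2$, the formulae of Mostafaee and Hladík (2020) give the range of a score by at most five linear programs. Nevertheless, comparing two scores is hard. The proof combines a polytope of the type used by Matsui (1996) with the sawtooth approximation of the square (Yarotsky 2017).

**Theorem 4** *Realizability is NP-complete for every fixed $s\ge2$. Hardness holds even if only one price is uncertain and all but two units are efficient at every price.*

*Proof* Membership follows from Theorem 1(iii). For hardness it suffices to treat $s=2$, since further outputs can be zero. Take a formula with $\nu$ variables and three literals per clause. Put $c_i=4^{-i}$ and $\gamma=16^{-\nu}/27$.

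**The first polytope.** Let $Q_1$ have variables $z_i,z_{ij}\in[0,1]$ for $i<j\le\nu$. Require $z_{ij}\ge z_i+z_j-1$, and require that the literals $z_i$ or $1-z_i$ of each clause have sum at least one. The point with all coordinates $1/2$ is feasible. Define

$$u=\sum_ic_iz_i,\qquad w=\sum_ic_i^2z_i+2\sum_{i<j}c_ic_jz_{ij}.$$

We have $z_{ij}-z_iz_j\ge-\min\{z_iz_j,(1-z_i)(1-z_j)\}\ge-z_i(1-z_i)$ and $\sum_{j>i}c_j\le c_i/3$. Hence

$$w-u^2\ge\tfrac13\sum_ic_i^2z_i(1-z_i).$$

Let $f_1(t)=\max_{Q_1}(2tu-w)$. A satisfying assignment gives a point with $w=u^2$, so $f_1(t)=t^2$ for some $t\in[0,1]$. If there is no such assignment, every point of $Q_1$ has some $z_i\in[1/3,2/3]$, since otherwise rounding would satisfy all clauses. In that case $f_1(t)\le t^2-2\gamma$ for all $t$.

**The second polytope.** Put $M=2\nu+2$. Let $Q_2$ have a variable $\zeta=1$ and variables $\zeta_0,\dots,\zeta_M\in[0,1]$ with $\zeta_i\le2\min\{\zeta_{i-1},1-\zeta_{i-1}\}$. Define

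$$u=\zeta_0,\qquad w=\gamma\zeta+\zeta_0-\sum_{i=1}^M4^{-i}\zeta_i .$$

The constraints give $\zeta_{i-1}(1-\zeta_{i-1})\ge\frac14\big(\zeta_i+\zeta_i(1-\zeta_i)\big)$, with equality when $\zeta_i$ is as large as permitted. Telescoping yields

$$w-u^2\ge\gamma+4^{-M}\zeta_M(1-\zeta_M),$$

and equality is attainable for every $u\in[0,1]$. Since $4^{-M-1}<\gamma$, the function $f_2(t)=\max_{Q_2}(2tu-w)$ satisfies $t^2-2\gamma<f_2(t)\le t^2-\gamma$ on $[0,1]$.

Thus the formula is satisfiable if and only if $f_1(t)>f_2(t)$ for some $t\in[0,1]$.

**The units.** Write $Q_l=\{v\ge0:A_lv\le b_l\}$, with the upper bounds included among the rows. Put $A=\operatorname{diag}(A_1,A_2)$, $b^1=(b_1,0)$ and $b^2=(0,b_2)$. Let $J$ be the total number of variables, and let $u,w$ now denote the sums of the respective linear forms. The system $v\ge0$, $Av\le b^l$ describes $Q_l$, with the variables of the other polytope forced to zero.

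Put $v^0=0$ and $v^j=Je_j$ for $1\le j\le J$. For $j=0,\dots,J$, create a reference unit with

$$\text{input }(Av^j,-e_j)+He,\qquad\text{output }\big(-w(v^j)-2u(v^j),\ 2u(v^j)\big)+He.$$

Here the second input block is indexed by $0,\dots,J$. For $l=1,2$, create a test unit with input $(b^l,0)+He$ and output $(1,1)$. Choose $H$ so large that all inputs are positive and all reference outputs exceed one. Let $p=(1,1+t)$ with $t\in[0,1]$.

Each reference unit uses strictly less of one input than every other unit, so it is efficient. The mixtures of reference units available to test unit $l$ correspond to the points of $Q_l$, through $\lambda_j=v_j/J$ for $j\ge1$. Their best revenue is $f_l(t)+H(2+t)$, which exceeds the test unit's own revenue $2+t$. By Proposition 1, test unit $l$ has score

$$\frac{2+t}{f_l(t)+H(2+t)}<1 .$$

So the second test unit can be ahead of the first exactly when the formula is satisfiable. □

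## 5 Unrestricted tables and the shape of price regions

A $d$-system can multiply any variable by any $\tau_i$. This is enough to express arbitrary strict polynomial inequalities in $\tau$, and also disjunctions of them.

**Proposition 3** *For finitely many polynomials $f_{ab}$, the set*

$$U=\{\tau\in(-1,1)^d:\ \text{for every $a$ there is $b$ with } f_{ab}(\tau)>0\} \tag{10}$$

*is the projection of the solution set $\Sigma\subseteq(-1,1)^D$ of a $d$-system. For rational coefficients, the system can be built in time polynomial in $d$, the length of the lists of monomials, and the degrees.*

*Proof* Write $f_{ab}=\sum_\gamma f_{ab\gamma}\tau^\gamma$. Connect every exponent vector $\gamma$ that occurs to zero by repeatedly lowering its first nonzero coordinate, whose index we call $i(\gamma)$. Introduce a variable $w_{ab\gamma}$ for each exponent on these paths, and one further variable $\zeta$. Restrict all variables to $(-1,1)$, and impose

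$$\zeta>0,\qquad w_{ab0}>0,\qquad \big|w_{ab\gamma}-\tau_{i(\gamma)}\,w_{ab,\gamma-e_{i(\gamma)}}\big|<\zeta\quad(\gamma\ne0),$$

$$\sum_{b,\gamma}f_{ab\gamma}\,w_{ab\gamma}>\zeta\sum_{b,\gamma}|\gamma|\,|f_{ab\gamma}|\quad\text{for every } a.$$

This is a $d$-system. In any solution, induction gives $|w_{ab\gamma}-w_{ab0}\tau^\gamma|\le|\gamma|\zeta$. Hence $\sum_bw_{ab0}f_{ab}(\tau)>0$ for every $a$, and so $\tau\in U$.

Conversely, for $\tau\in U$ choose $w_{ab0}\in(0,1)$ so that these sums are positive. Then put $w_{ab\gamma}=w_{ab0}\tau^\gamma$ and take $\zeta$ small. □

**Theorem 5** *The following statements hold for simple instances.*

*(i) Realizability is $\exists\mathbb R$-complete.*

*(ii) For all $k,h\ge2$, there is a realizable instance with $k$ winners and size $(kh)^{O(1)}$ in which every rational point of $W$ has $\Omega(h^{k-1})$ bits.*

*Proof* (i) Membership is Theorem 1(iv). Solvability of a system of strict polynomial inequalities $f_a>0$ with integer coefficients and bounded degree is $\exists\mathbb R$-complete (Schaefer and Štefankovič 2017; see also Matoušek 2014). Homogenize the polynomials with a new variable, and require this variable to be positive. The new solution set is a cone, so it meets the open cube exactly when the original system is solvable. Now apply Propositions 3 and 2.

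(ii) Apply the same propositions to the system

$$0<\tau_1<2^{-h},\qquad 0<\tau_{i+1}<\tau_i^h\quad(1\le i<d).$$

Every $p\in W$ satisfies $0<\xi_d(p)<2^{-h^d}$. For rational $p$, the number $\xi_d(p)=K(sp_d/e^Tp-1)$ is rational, and its size is at most a constant times that of $p$. □

So the exponent in Theorem 1(iii) has to grow linearly with $k$. For $h=2$, we obtain tables that are correct at some admissible prices, although any such rational prices need exponentially many digits in $k$.

Finally, we determine which shapes a price region can have. We use a standard fact.

**Lemma 1** *Let $\varphi:Z\to V$ be a continuous map with convex fibres between subsets of Euclidean spaces. If $\varphi$ has a continuous right inverse near every point of $V$, then it is a homotopy equivalence.*

*Proof* Since the fibres are convex, a partition of unity combines the local right inverses into a global one, $\psi$. The segments from $z$ to $\psi(\varphi(z))$ stay in the fibres and give the required homotopy. □

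**Theorem 6** *Let $k\ge1$, and allow real data.*

*(i) The price region of a table with $k$ winners is homotopy equivalent to an open semialgebraic subset of $\mathbb R^{k-1}$.*

*(ii) Every open semialgebraic subset of $\mathbb R^{k-1}$ is homotopy equivalent to the price region of a simple instance with $k$ winners.*

*Proof* (i) Assume $W\neq\emptyset$. By (3), $W$ is relatively open in $P$. Let $W^\circ$ be its intersection with the relative interior of $P$, and let $c$ be a relative interior point of $P$. Move each $p\in W$ along the segment to $p+\theta(p)(c-p)$, where

$$\theta(p)=\min\{1,\ \operatorname{dist}(p,P\setminus W)/(1+\operatorname{diam}P)\}>0.$$

This homotopy preserves both $W$ and $W^\circ$, and it ends in $W^\circ$. So the two sets are homotopy equivalent.

Define $\varphi(p)=r_E/e^Tr_E$ on $W^\circ$. Its image $V$ is semialgebraic. On the fibre over $v$ we have $C_j(r_E)=(e^Tr_E)C_j(v)$. So (3) reduces there to linear inequalities, and the fibre is convex.

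Let $Z$ be the linear span of $P\times\{1\}$. Let $Z'$ be its image under $(p,t)\mapsto r_E(p)$, and let $T:Z'\to Z$ be a linear right inverse. The set $V$ lies in the affine space $\mathcal A=\{v\in Z':e^Tv=1\}$, whose dimension is at most $k-1$.

Given $p^*\in W^\circ$ and $v\in\mathcal A$ near $\varphi(p^*)$, form the vector

$$\frac{(p^*,1)}{e^Tr_E(p^*)}+T\big(v-\varphi(p^*)\big)$$

and rescale it to have last coordinate one. We obtain $(p,1)$, where $p$ is near $p^*$ in the affine hull of $P$. Hence $p\in W^\circ$ and $\varphi(p)=v$. So $V$ is open in $\mathcal A$, and Lemma 1 applies. If $\dim\mathcal A<k-1$, take the product of $V$ with a Euclidean space.

(ii) For $k=1$ the sets are a point and the empty set. They are obtained from one unit, and from two identical units of which only one is declared a winner.

Let $d=k-1\ge1$. The coordinatewise map $t\mapsto t/(1+|t|)$ carries the given set homeomorphically onto an open semialgebraic set $U\subseteq(-1,1)^d$. Every open semialgebraic set is a finite union of finite intersections of sets $\{f>0\}$ (Bochnak et al. 1998, Theorem 2.7.2). By distributivity, $U$ has the form (10).

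Propositions 3 and 2 give maps $W\to\Sigma\to U$. The first has convex fibres and a global right inverse. The second has convex fibres because (4) is linear for fixed $\tau$, and it has local right inverses because $\Sigma$ is open. By Lemma 1, both are homotopy equivalences. □

In particular, a price region can be disconnected exactly from two winners on, and it can contain a noncontractible loop exactly from three winners on.

## 6 Conclusion

We studied which rankings by revenue efficiency are consistent with one price vector from given intervals. The answer is governed by the number $k$ of units that share the first place. With one winner the problem is a linear program, with any larger fixed number it is NP-complete, and with an unrestricted number it is $\exists\mathbb R$-complete. The number $k-1$ is also the dimension that determines the possible homotopy types of price regions and, under SETH, the optimal exponent for testing a table with a margin. When few units are efficient, Theorem 2 gives a method whose cost is polynomial in the numbers of units, inputs and outputs. Tables with prescribed ties below the first place, and interval input and output data, were not treated.
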